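# The exact gain from integrating many dependent experiments in quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $K$ linear quantile regressions observed on the same $n$ individuals. The error distributions are unknown and may be heteroscedastic, and the experiments are linked by a Gaussian copula with an unknown correlation matrix. We determine the asymptotic minimax risk, with its exact constant, when $K$ is proportional to $n$ and the correlation matrix has generic eigenvectors. This matrix cannot be estimated consistently, and we show that the classical efficiency bound cannot be reached. The correct bound is obtained by replacing its eigenvalues with their nonlinear shrinkage estimates. The bound holds for all estimators and is attained by a weighted combination of quantile levels and experiments. Separate quantile regressions are strictly suboptimal for every finite limit of $K/n$. This is so even when all experiments share one design, a case in which integration gains nothing for means.

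**Some Key Words:** Data integration; Gaussian copula; Minimax risk; Nonlinear shrinkage; Seemingly unrelated regressions.

## 1 Introduction

Consider $K$ experiments on the same $n$ individuals, with the models
$$Y_k=\alpha_k(Z_k)+X_k^{\rm T}\beta_k(Z_k)\qquad(k=1,\dots,K).\tag{1}$$
The predictor $X_k$ is $q$-dimensional, $Z_k$ is an unobserved standard normal variable, and the right-hand side increases in $Z_k$. The conditional $\tau$-quantile of $Y_k$ is therefore $\alpha_k(z_\tau)+X_k^{\rm T}\beta_k(z_\tau)$, where $z_\tau=\Phi^{-1}(\tau)$. The experiments are dependent through the correlation matrix $R$ of $(Z_1,\dots,Z_K)$. We ask how much this dependence can improve the estimation of the slopes when $R$ is unknown.

For means and fixed $K$ the answer is due to Zellner (1962). Generalized least squares with an estimated covariance matrix is efficient, and its gain disappears if the designs coincide. Building on Gao and Carroll (2017), Dai, Müller and Carroll (2020) integrated dependent quantile regressions by adding up their check losses and imposing a group penalty. Their loss is separable, so once the predictors are selected their oracle estimator consists of ordinary regression quantiles (Koenker and Bassett, 1978). Its variance factor is $\tau(1-\tau)$, whatever the dependence. They left open the construction of weights that improve the estimator.

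Earlier efficiency results concern dependence that can be estimated consistently. Jun and Pinkse (2009) treated a fixed number of quantile restrictions. Klaassen and Wellner (1997), Chen, Fan and Tsyrennikov (2006) and Segers, van den Akker and Werker (2014) studied copula models of fixed dimension, and the last article points out possible gains for joint regressions. Tan, Chiong and Moon (2018) allowed many mean equations with a sparse inverse covariance matrix. For treatment effects, Mou, Wainwright and Bartlett (2022) bounded the cost of a nuisance parameter that cannot be learned, up to constant factors.

We find the exact constant when $K/n\to\gamma\in(0,\infty)$. Let $F$ be the limiting law of the sample eigenvalues, $\delta$ the shrinkage function of Ledoit and Péché (2011), and $\kappa$ the correlation between two experiments' measurements of a predictor. Our main result, Theorem 3, replaces $\tau(1-\tau)$ by
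$$V=c_0^2\int\frac{dF(x)}{\kappa/\delta(x)+(1-\kappa)\omega}+\sum_{j\ge1}\frac{c_j^2}{j+\omega},\qquad \omega=\int\frac{dF(x)}{\delta(x)}.\tag{2}$$
Here $c_j=\varphi(z_\tau)H_j(z_\tau)$, where $\varphi$ is the standard normal density and $H_0=1,\ H_1(z)=z,\dots$ are its orthonormal Hermite polynomials.

Nonlinear shrinkage is known to be optimal for estimating a covariance matrix among rotation equivariant rules; see Ledoit and Péché (2011) and, for normal scores, Karamikabir and Arashi (2026). Our lower bound concerns the regression coefficients and puts no restriction on the estimator. Its key step shows that the posterior score of one individual is asymptotically linear in that individual's errors.

Section 2 constructs the estimator and Section 3 states the bounds. Section 4 works out special cases, and Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

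## 2 Weighted estimator

We write $C$ for a generic constant, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Entrywise products and powers are denoted by $\circ$, so $R^{\circ0}$ is the matrix of ones. Functions act on symmetric matrices through their eigenvalues. The level $\tau$, the dimension $q$ and a constant $C_0>1$ are fixed. Limits are taken along arbitrary sequences of models satisfying the assumptions, and hence are uniform.

Put $W_k=(1,X_k^{\rm T})^{\rm T}$ and $\theta_k=(\alpha_k,\beta_k^{\rm T})^{\rm T}$. A subscript $i$ refers to the $i$th of $n$ independent individuals.

**Assumption 1.** The vector $Z=(Z_1,\dots,Z_K)^{\rm T}$ is $N(0,R)$ and independent of the predictors. The correlation matrix $R$ has eigenvalues in $[C_0^{-1},C_0]$, and $K\le C_0n$.

**Assumption 2.** We have $\|X_k\|\le C_0$, $E(X_k)=0$, $E(X_kX_k^{\rm T})=I_q$ and $E(X_k\mid X_l)=\Gamma_{kl}X_l$ for a known correlation matrix $\Gamma$.

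**Assumption 3.** Each $\theta_k$ is twice continuously differentiable. For a fixed continuous function $\bar C\ge2$, both $\|\theta_k'(z)\|$ and $\|\theta_k''(z)\|$ are at most $\bar C(z)$, and $(1,x^{\rm T})\theta_k'(z)\ge1/\bar C(z)$ whenever $\|x\|\le C_0$.

Assumption 1 restricts the copula, and the responses need not have any moments. Assumption 2 covers independent designs, a shared design, and intermediate cases. Assumption 3 says that the conditional density $f_k(z,X_k)=\varphi(z)/\{W_k^{\rm T}\theta_k'(z)\}$ at the $\Phi(z)$-quantile is regular.

For an estimator $\hat\theta_k$ of $\theta_k(z_\tau)$ we use the truncated risk
$$\mathcal R_M(\hat\theta)=\frac1K\sum_{k=1}^KE\min\Big[M,\ \frac nq\big\|E\{f_k(z_\tau,X_k)X_kW_k^{\rm T}\}\{\hat\theta_k-\theta_k(z_\tau)\}\big\|^2\Big].$$
If the density does not depend on $X_k$, the loss is $nf_k^2\|\hat\beta_k-\beta_k(z_\tau)\|^2/q$. With this normalization the risk of ordinary regression quantiles tends to $\tau(1-\tau)$ throughout the model, as $n\to\infty$ and then $M\to\infty$.

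Let $\psi_k(z)=\Phi(z)-I(Z_k\le z)$. The estimator is based on the Hermite expansion
$$\psi_k(z_\tau)=\sum_{j\ge0}\frac{c_j}{(j+1)^{1/2}}H_{j+1}(Z_k),\qquad \tau(1-\tau)=\sum_{j\ge0}\frac{c_j^2}{j+1}.\tag{3}$$
We treat each term as its own system of seemingly unrelated equations.

Fix integers $J$ and $L\ge3$. Divide the individuals into a pilot block and $L$ main blocks, each of size $m=\lfloor n/(L+1)\rfloor$. Let $\tilde\theta_k(z)$ be the regression quantile at level $\Phi(z)$ in the pilot block. Let $A=A_n\to\infty$ slowly, as specified after Lemma 1. For a polynomial $u$, estimate $u(Z_{ki})$ by
$$[u]_{ki}=\int u\varphi+\int_{-A}^Au'(z)\tilde\psi_{ki}(z)\,dz,\qquad\tilde\psi_{ki}(z)=\Phi(z)-I\{Y_{ki}\le W_{ki}^{\rm T}\tilde\theta_k(z)\}.$$

For each main block, compute symmetric $K\times K$ matrices $B$ and $Q$ from the other main blocks, always by the same rule. They stand in for $R^{-1}$ and $R$. Using the matrices attached to the block of individual $i$, put
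$$\mathcal I_j(B,Q)=jI_K+\Gamma\circ B\circ Q^{\circ j},$$
$$s_{jki}=[H_j]_{ki}\sum_{l\ne k}B_{kl}[H_1]_{li}+B_{kk}[H_1H_j]_{ki}-[H_j']_{ki},$$
$$T_k=\sum_i\sum_{j=0}^Jc_j\Big[\sum_l\{\mathcal I_j(B,Q)^{-1}\}_{kl}X_{li}s_{jli}-(j+1)^{-1/2}X_{ki}[H_{j+1}]_{ki}\Big].$$
Here and in the next display, $i$ runs over the main blocks. With $\rho_\tau(y)=y\{\tau-I(y<0)\}$, our estimator solves the linear program
$$\hat\theta_k=\arg\min_{\vartheta}\Big\{\sum_i\rho_\tau(Y_{ki}-W_{ki}^{\rm T}\vartheta)-(0,T_k^{\rm T})\vartheta\Big\}.\tag{4}$$
It is set to zero if no minimizer exists.

**Assumption 4.** With probability tending to one, $C^{-1}I_K\le B\le CI_K$ and $0\le Q\le CI_K$. There is a matrix $\bar B$ with $C^{-1}I_K\le\bar B\le CI_K$, depending on the sample only through the $Z_i$ of the other main blocks, such that
$$\|B-\bar B\|_F^2+\sum_{k,l}(Q_{kl}-R_{kl})^4+\sum_k\{(\bar BR)_{kk}-1\}^2=o_p(K).$$

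This assumption does not require $B$ to be consistent for $R^{-1}$.

**Theorem 1.** *Under Assumptions 1–4, for every $M$ the estimator (4) satisfies $\mathcal R_M(\hat\theta)\le(1+L^{-1})E(v_J)+o(1)$, where*
$$v_J=\sum_{j\le J}c_j^2K^{-1}{\rm tr}\{\mathcal I_j(\bar B,R)^{-2}\mathcal J_j\}+\sum_{j>J}\frac{c_j^2}{j+1},$$
$$\mathcal J_j=\Gamma\circ\{(\bar BR\bar B)\circ R^{\circ j}+j(\bar BR)\circ(R\bar B)\circ R^{\circ(j-1)}\}.$$
*The second term of $\mathcal J_j$ is absent for $j=0$.*

We now specify the weights. On the $L-1$ available blocks, compute the normal scores $[H_1]_{ki}$ with regression quantiles fitted to those blocks in place of the pilot. Let $\tilde S$ be their second moment matrix over $L-2$ blocks, and $\tilde S'$ that over the remaining block. Put $Q=\min(\tilde S,C_1)$ with $C_1=12C_0^2$. If $K$ is small relative to $n$, take
$$B=\{\max(Q,C_0^{-1})\}^{-1}.\tag{5}$$
Otherwise choose a bandwidth $b>0$, let $p_x(y)=\{(y-x)^2+b^2\}^{-1}$, and take
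$$\hat\delta(x)=\frac{{\rm tr}\{p_x(Q)\tilde S'\}}{{\rm tr}\,p_x(Q)},\qquad B=\frac{K\,\hat\delta(Q)^{-1}}{{\rm tr}\{\hat\delta(Q)^{-1}\tilde S'\}},\tag{6}$$
with $\hat\delta$ clipped to $[C_0^{-1},C_0]$. This is a smoothed form of the sample splitting estimator of Lam (2016). The rotation of blocks is the cross-fitting of Chernozhukov et al. (2018).

## 3 Efficiency bounds

Let $\mathcal C$ be a class of correlation matrices. The suprema below are over $R\in\mathcal C$ and all $\theta_1,\dots,\theta_K$ satisfying Assumption 3. We say that *the minimax risk is $V_n$ and is attained by (4)* if the following two statements hold.

1. With the infimum taken over all estimators, $\lim_{M\to\infty}\liminf_{n\to\infty}(\inf\sup\mathcal R_M-V_n)\ge0$.
2. For every $\epsilon>0$ there are tuning constants $J,L,b$ for which (4) satisfies $\limsup_{n\to\infty}(\sup\mathcal R_M-V_n)\le\epsilon$ for all $M$.

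We begin with the classical bound, which serves as a benchmark.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\mathcal C=\{R\}$. The minimax risk is*
$$V(R,\Gamma)=\sum_{j\ge0}c_j^2K^{-1}{\rm tr}\{(jI_K+\Gamma\circ R^{-1}\circ R^{\circ j})^{-1}\},$$
*and it is attained by (4) with $B=R^{-1}$ and $Q=R$. If $K=o(n)$, it is also attained with the weights (5), which do not use $R$.*

For the proportional regime we add two assumptions.

**Assumption 5.** The predictors $X_1,\dots,X_K$ are independent and identically distributed given some variable $X_0$, and $\Gamma_{kl}=\kappa$ for $k\ne l$, with $\kappa\in[0,1]$ fixed.

**Assumption 6.** We have $K/n\to\gamma\in(0,\infty)$. Let $\nu$ be a probability law with mean one, moments $\nu_j$ and compact support in $(C_0^{-1},C_0)$, and let $n^{-1/4}\le\epsilon_n\to0$. The class $\mathcal C$ consists of all $R$ in Assumption 1 with
$$\max_{k,l}|(R^j)_{kl}-\nu_jI(k=l)|\le C_0^j\epsilon_n\qquad(j=1,2,\dots).\tag{7}$$

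Assumption 5 describes one predictor that is measured separately in each experiment. For example, an experiment may record $X_0$ with probability $\kappa^{1/2}$ and an independent copy of it otherwise.

Condition (7) says that $R$ has limiting spectrum $\nu$ and generic eigenvectors. The Appendix shows that it holds with probability tending to one if the eigenvectors are drawn uniformly and the matrix is rescaled to unit diagonal. Each pairwise correlation is then small, but their joint effect is not.

Let $S=n^{-1}\sum_iZ_iZ_i^{\rm T}$. Its spectral distribution converges to a law $F$, which has a density on $(0,\infty)$ (Silverstein and Choi, 1995). By Lemma 4 there is a function $\delta$ with values in $[C_0^{-1},C_0]$ such that, for continuous $g$,
$$K^{-1}{\rm tr}\{g(S)R\}\to\int g\,\delta\,dF\quad\text{in probability}.\tag{8}$$
For $\gamma\ne1$, Ledoit and Péché (2011) showed that $\delta(x)=x/|1-\gamma-\gamma x\,m_F(x)|^2$ for $x>0$, where $m_F$ is the boundary value of the Stieltjes transform of $F$. At an atom at zero, $\delta$ is determined by $\int\delta\,dF=1$. Our proofs use only (8).

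**Theorem 3.** *Under Assumptions 1–3, 5 and 6, the minimax risk is the constant $V$ in (2). It is attained by (4) with the weights (6). If $\kappa=0$, the same holds for the larger class in which (7) is required only for $k=l$.*

The weights (6) do not use $\nu$. The next result compares $V$ with the classical bound and with separate analyses.

**Proposition 1.** *(a) If $R\ne I_K$, then $V(R,\Gamma)<\tau(1-\tau)$ for every $\Gamma$.*

*(b) Let Assumptions 5 and 6 hold, with $\nu$ not a point mass. Then $1<\omega<\int t^{-1}d\nu(t)$ and, for $R\in\mathcal C$,*
$$\lim_{n\to\infty}V(R,\Gamma)<V<\tau(1-\tau).$$

Thus ignorance of $R$ costs nothing when $K=o(n)$. When $K$ is proportional to $n$, it removes part of the gain from integration, but never all of it.

## 4 Examples

### 4.1 Independent designs

For $\kappa=0$ we have $V=\sum_{j\ge0}c_j^2/(j+\omega)$. Mehler's formula turns this into
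$$V=\frac1{2\pi}\int_0^1\frac{r^{\omega-1}}{(1-r^2)^{1/2}}\exp\Big(-\frac{z_\tau^2}{1+r}\Big)dr.\tag{9}$$
It equals $\tau(1-\tau)$ at $\omega=1$ and behaves like $\varphi(z_\tau)/(2\omega^{1/2})$ for large $\omega$.

By Theorem 2, formula (9) also applies to two experiments with independent designs, with $\omega=1/(1-R_{12}^2)$. Dai et al. (2020) simulate with an error correlation of $0.7$. For this value the bound at the median is $0.161$, compared with $0.25$ for their oracle estimator.

### 4.2 A shared design

For $\kappa=1$ the first integral in (2) equals one, in agreement with Zellner's theorem. The other terms keep their full gain:
$$V=\varphi(z_\tau)^2+\sum_{j\ge1}\frac{c_j^2}{j+\omega}.$$
As $\omega$ grows, $V$ falls from $\tau(1-\tau)$ to $\varphi(z_\tau)^2$. At $\tau=0.9$ these values are $0.090$ and $0.031$.

### 4.3 Mean regression

The term $j=0$ alone gives the answer for Zellner's original model.

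**Corollary 1.** *Let $Y_k=X_k^{\rm T}\beta_k+U_k$ with $U\sim N(0,R)$ independent of the predictors. Let Assumptions 2, 5 and 6 hold, without requiring $R$ to have unit diagonal. For the loss $n\|\hat\beta_k-\beta_k\|^2/q$, averaged and truncated as before, the minimax risk is $\int\{\kappa/\delta+(1-\kappa)\omega\}^{-1}dF$.*

With independent designs, integration therefore reduces the risk by the factor $\omega$ for means, but only by a factor of order $\omega^{1/2}$ for quantiles.

## 5 Conclusion and discussion

We have determined how much quantile regression can gain from many dependent experiments, and have constructed weights that achieve this gain. The weights act across quantile levels and across pairs of experiments. Scalar weights on the separate check losses would leave the oracle estimator unchanged.

The $q$ predictors may be those selected from a high dimensional set. Because the loss is truncated, the upper bounds remain valid after any selection step that is correct with probability tending to one.

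Our model is narrower than that of Dai et al. (2020). It is linear at all quantile levels, and its copula is Gaussian and free of the predictors. The estimator uses both properties, as well as knowledge of $\Gamma$. The least favourable models are close to location models, and we do not claim pointwise efficiency under strong heteroscedasticity. Other copulas and growing $q$ are not treated here.

## A Appendix

We write $\langle u,v\rangle=\int uv\varphi$ and $\|u\|_2^2=\langle u,u\rangle$, and use the following standard facts.

- **Schur's inequalities.** We have $\|P\circ Q\|\le\|P\|\|Q\|$, and entrywise products preserve positive semidefiniteness. For a correlation matrix $\Gamma$ and symmetric $P$, the eigenvalues of $\Gamma\circ P$ lie between the extreme eigenvalues of $P$. Hence $\mathcal I_j$, $\mathcal I_j^{-1}$ and $\mathcal J_j$ have bounded norms.
- **Hermite identities.** We have $H_j'=j^{1/2}H_{j-1}$, $zH_j'-H_j''=jH_j$ and $E\{H_j(Z_k)H_r(Z_l)\}=R_{kl}^jI(j=r)$. In particular, $|{\rm cov}\{u(Z_k),v(Z_l)\}|\le|R_{kl}|\|u\|_2\|v\|_2$.
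- **Wishart norms.** The second moment matrix of at least $n/5$ independent $N(0,R)$ vectors has norm below $C_1$ with probability tending to one. All moments of this norm are bounded.

Constants that depend on $A$ are written $C_A$. Put
$$G_k(z,\vartheta)=E[W_k\{\Phi(z)-I(Y_k\le W_k^{\rm T}\vartheta)\}],\qquad D_k(z)=E\{f_k(z,X_k)W_kW_k^{\rm T}\}.$$

**Lemma 1.** *Fix $A$ and a union of blocks with $n'$ individuals. With probability tending to one, the following holds for all $k$, $|z|\le A$ and $\|T\|\le n^{11/20}$. The function $\sum_i\rho_{\Phi(z)}(Y_{ki}-W_{ki}^{\rm T}\vartheta)-T^{\rm T}\vartheta$ has a minimizer. Every minimizer $\vartheta$ is within $n^{-2/5}$ of $\theta_k(z)$, and both $D_k(z)\{\vartheta-\theta_k(z)\}$ and $-G_k(z,\vartheta)$ are within $n^{-3/5}$ of $\{\sum_iW_{ki}\psi_{ki}(z)+T\}/n'$.*

*Proof of Lemma 1.* For a bounded VC-type class with variances at most $\sigma^2\ge n^{-1/2}$, empirical means are uniformly within $C\sigma(n^{-1}\log n)^{1/2}$ of their expectations with probability at least $1-n^{-2}$ (Giné and Guillou, 2001). Let $\hat G_k$ be the empirical version of $G_k$. A union bound over $k$ gives $\|\hat G_k-G_k\|\le C(n^{-1}\log n)^{1/2}$. It also shows that $\hat G_k-G_k$ varies by at most $C_An^{-7/10}(\log n)^{1/2}$ on the ball $\|\vartheta-\theta_k(z)\|\le n^{-2/5}$.

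On this ball, Assumption 3 gives $G_k=-D_k\{\vartheta-\theta_k(z)\}+O(C_An^{-4/5})$ with $D_k\ge C_A^{-1}I$. The subgradient $-n'\hat G_k-T$ therefore points outward on the boundary, and by convexity the minimizers exist and lie inside. Almost surely at most $q+1$ residuals vanish, so $\|n'\hat G_k+T\|\le C$ at a minimizer. Combining these bounds proves the lemma. ∎

We let $A\to\infty$ so slowly that Lemma 1 still holds and all constants $C_A$ below are $O(\log n)$.

*Proof of Theorem 1.* Fix one of the $q$ coordinates and let $x_k$ be that coordinate of $X_k$. Fix a main block. Let $E_*$ denote expectation over one of its individuals, given all variables in the other blocks. We work on the events of Lemma 1 and Assumption 4. Define vectors in $\mathbb R^K$ with components
$$\tilde N_{jk}=x_ks_{jk},\qquad N_{jk}=x_k\{H_j(Z_k)(\bar BZ)_k-(\bar BR)_{kk}H_j'(Z_k)\},$$
$$\tilde O_{jk}=(j+1)^{-1/2}x_k[H_{j+1}]_k,\qquad O_{jk}=(j+1)^{-1/2}x_kH_{j+1}(Z_k).$$

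*Step 1: covariances.* For a polynomial $g$ on $\mathbb R^K$, Gaussian integration by parts gives
$$E_*[\{H_j(Z_k)(\bar BZ)_k-(\bar BR)_{kk}H_j'(Z_k)\}g(Z)]=E_*\Big\{H_j(Z_k)\sum_l(\bar BR)_{kl}\partial_lg(Z)\Big\}.$$
Applying this twice for the first identity below and once for the second, we obtain
$$E_*(N_jN_r^{\rm T})=\mathcal J_jI(j=r),\qquad E_*(N_jO_r^{\rm T})=\Gamma\circ(\bar BR)\circ R^{\circ j}\,I(j=r).\tag{A.1}$$

*Step 2: bias.* We show that
$$n\|E_*\{\mathcal I_j(B,Q)^{-1}\tilde N_j-\tilde O_j\}\|^2=o_p(K).\tag{A.2}$$
Put $e_k(z)=I(|z|\le A)E_*\{x_k\tilde\psi_k(z)\}/\varphi(z)$, and write $\langle u,e\rangle$ for the vector with components $\langle u,e_k\rangle$. Assumptions 1 and 2 give $E_*(x_k[u]_l)=\Gamma_{kl}\langle u',e_l\rangle$. Hence $E_*\tilde O_j=\langle H_j,e\rangle$, and for $j=0$ the left side of (A.2) is zero. Now let $j\ge1$.

For a polynomial $u$ put $u^A(Z_k)=\int_{-A}^Au'(z)\psi_k(z)dz$. This is $u$ evaluated at $Z_k$ clipped to $[-A,A]$, and then centred. It differs from $u(Z_k)-\int u\varphi$ by at most $Ce^{-A^2/9}$ in $L^4$. Lemma 1, with sums over the pilot block, gives
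$$e_k(z)=-\frac{\sum_ix_{ki}\psi_{ki}(z)}{m\varphi(z)}+O(C_An^{-3/5})\qquad(|z|\le A).$$

This representation has two consequences. First, since $\Phi(1-\Phi)\le C\varphi$,
$$\sum_k\|ue_k\|_2^2=O_p(A^CK/n).\tag{A.3}$$
Second, $\langle u',e_k\rangle=-m^{-1}\sum_ix_{ki}u^A(Z_{ki})+o(n^{-1/2})$ uniformly in $k$. The leading vector is centred, with covariance matrix $m^{-1}\sum_{r\ge1}\langle u^A,H_r\rangle^2\,\Gamma\circ R^{\circ r}$, whose norm is $O(1/n)$. So if $P$ is independent of the pilot block, $\|P\|\le C$ and $\|P\|_F^2=o_p(K)$, then
$$n\|P\langle u',e\rangle\|^2=o_p(K).\tag{A.4}$$

Given the predictors, $\tilde\psi_k(z)=\Phi(z)-I\{Z_k\le\zeta_k(z)\}$ with $|\zeta_k(z)-z|\le C_An^{-2/5}$. Its conditional mean is $\pi_k(z)=\Phi(z)-\Phi\{\zeta_k(z)\}$.

Let $k\ne l$. The covariance of $I\{\Phi(Z_k)\le s\}$ and $I\{\Phi(Z_l)\le t\}$ is smooth in $(R_{kl},s,t)$ and vanishes at $R_{kl}=0$. Also $|R_{kl}|\le1-C_0^{-1}$. Its second derivatives in $(s,t)$ are therefore at most $C_A|R_{kl}|$ on the relevant range. By Taylor's theorem, the conditional mean of $\tilde\psi_k(z)\tilde\psi_l(y)$ is
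$$\begin{aligned}&E\{\psi_k(z)\psi_l(y)\}+\pi_k(z)E\{\psi_l(y)\mid Z_k=z\}+\pi_l(y)E\{\psi_k(z)\mid Z_l=y\}\\&\qquad+\pi_k(z)\pi_l(y)+O(C_A|R_{kl}|n^{-4/5}).\end{aligned}$$
Multiply by $x_kH_j'(z)$, integrate over $[-A,A]^2$, and average over the predictors. The first term drops out, and the next two become
$$E_*\{H_j'(Z_k)e_k(Z_k)H_1^A(Z_l)\}+\Gamma_{kl}E_*\{H_j^A(Z_k)e_l(Z_l)\}.$$
Replacing $H_1^A$ and $H_j^A$ by $H_1$ and $H_j$ gives
$$E_*(x_k[H_j]_k[H_1]_l)=R_{kl}\langle zH_j',e_k\rangle+\Gamma_{kl}R_{kl}^j\langle H_j,e_l\rangle+E_*\Big(x_k\int_{-A}^A H_j'\pi_k\int_{-A}^A\pi_l\Big)+R_{kl}r_{kl},$$
where $|r_{kl}|\le C_An^{-4/5}+Ce^{-A^2/9}(\|H_j'e_k\|_2+\|e_l\|_2)$.

Now multiply by $B_{kl}$ and sum over $l\ne k$. The off-diagonal part of $B$ has bounded norm, so the third term contributes a vector of squared norm $O(C_AKn^{-8/5})$. The matrix $(|B_{kl}R_{kl}|)$ has bounded row and column sums, so by (A.3) the fourth term contributes squared norm $o_p(K/n)$. The last two terms of $s_{jk}$ contribute $B_{kk}\langle H_j+zH_j',e_k\rangle-\langle H_j'',e_k\rangle$. Up to a vector of squared norm $o_p(K/n)$, it follows that
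$$E_*\tilde N_j=\mathcal I_j(B,R)\langle H_j,e\rangle+{\rm diag}\{(BR)_{kk}-1\}\langle zH_j',e\rangle.$$

By Assumption 4, (A.4) applies to the diagonal matrix. It also applies to $\mathcal I_j(B,R)-\mathcal I_j(B,Q)$, because the Cauchy–Schwarz inequality gives $\sum_{k,l}B_{kl}^2(Q_{kl}-R_{kl})^2=o_p(K)$. This proves (A.2).

*Step 3: fluctuations.* We have $|[u]_k|\le CA^C$, and $[u]_k-u(Z_k)$ is at most $C_An^{-2/5}+Ce^{-A^2/9}$ in $L^4$. Let $B_0$ be the off-diagonal part of $B$, and write
$$[H_j]_k(B_0[H_1])_k-H_j(Z_k)(B_0Z)_k=[H_j]_k\{B_0([H_1]-Z)\}_k+\{[H_j]_k-H_j(Z_k)\}(B_0Z)_k.$$
The mean squares of both terms sum over $k$ to $o(K)$. With Assumption 4, this gives
$$E_*\|\tilde N_j-N_j\|^2+E_*\|\tilde O_j-O_j\|^2=o_p(K).$$
Moreover, $\|\mathcal I_j(B,Q)^{-1}-\mathcal I_j(\bar B,R)^{-1}\|_F^2=o_p(K)$ and $\|\mathcal J_j\|\le C$. The difference
$$\{\mathcal I_j(B,Q)^{-1}\tilde N_j-\tilde O_j\}-\{\mathcal I_j(\bar B,R)^{-1}N_j-O_j\}$$
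therefore has conditional mean square $o_p(K)$. By (A.2) and conditional independence, its sum over the block has squared norm $o_p(nK)$.

*Step 4: conclusion.* By (3), the chosen coordinates of $\sum_iX_{ki}\psi_{ki}(z_\tau)+T_k$, for $k=1,\dots,K$, form the vector $\sum_i\Psi_i$ up to squared norm $o_p(nK)$, where
$$\Psi_i=\sum_{j\le J}c_j\mathcal I_j(\bar B,R)^{-1}N_{ji}+\sum_{j>J}c_jO_{ji}.$$
Given all the $Z_i$, the $\Psi_i$ are independent and centred, also across blocks. By (A.1), $E\|\Psi_i\|^2=KE(v_J)$.

In particular, $\|T_k\|\le n^{11/20}$ for all but $o_p(K)$ indices $k$, and Lemma 1 applies to (4) for these indices. The truncated loss is bounded and Lipschitz, and $n/(Lm)\to1+L^{-1}$. The theorem follows. ∎

**Lemma 2.** *Let $S_1$ be the second moment matrix of the true $Z_i$ over the blocks used for $\tilde S$. For continuous $g$,*
$$\|g(Q)-g(S_1)\|_F^2+\sum_{k,l}(Q_{kl}-R_{kl})^4+|{\rm tr}\{g(Q)\tilde S'\}-{\rm tr}\{g(S_1)R\}|=o_p(K).$$

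*Proof of Lemma 2.* By Lemma 1, the matrix of estimated scores differs from the matrix $\mathbf Z$ of true scores by $o_p(nK)$ in squared Frobenius norm. A Lipschitz function is also Lipschitz on symmetric matrices in this norm. Apply this to $y\mapsto\min(y^2,C_1)$ and the symmetric matrix with off-diagonal blocks $\mathbf Z$ and $\mathbf Z^{\rm T}$, divided by the square root of the sample size. We get $\|Q-S_1\|_F^2=o_p(K)$, and polynomial approximation bounds the first term.

The bound on the second term follows because $E(S_1-R)_{kl}^4=O(n^{-2})$. In the third term, replace the estimated scores in $\tilde S'$ by the true ones, and then $g(Q)$ by $g(S_1)$. Each change costs $o_p(K)$. The remaining block is independent of $S_1$, so Chebyshev's inequality finishes the proof. ∎

Both lower bounds use the following prior. Let $\Sigma$ be a fixed or random covariance matrix with eigenvalues in $[C_0^{-1},C_0]$. Suppose that $\max_k|\Sigma_{kk}-1|=o_p(1)$ and that the correlation matrix of $\Sigma$ lies in $\mathcal C$ with probability tending to one. Given $\Sigma$, let $\xi_1,\dots,\xi_n$ be independent $N(0,\Sigma)$ vectors, and put
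$$\hat\Omega=E(\Sigma^{-1}\mid\xi_1,\dots,\xi_n).$$

Let $h_0=1$. Let $h_1,\dots,h_J$ be smooth functions with $\int h_j\varphi=0$ that are constant near $z_\tau$ and outside a bounded set. They can be chosen so that $\|h_j-H_j\|_2+\|h_j'-H_j'\|_2$ is arbitrarily small, and then $\tilde c_j=\varphi(z_\tau)h_j(z_\tau)$ is arbitrarily close to $c_j$.

Let $t_{jk}\in\mathbb R^q$ have independent coordinates with density $a^{-1}\cos^2\{\pi t/(2a)\}$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$. With $(\Sigma,\xi)$, $t$ and the design mutually independent, generate
$$Y_{ki}=\xi_{ki}+n^{-1/2}\sum_{j=0}^JX_{ki}^{\rm T}t_{jk}h_j(\xi_{ki}).\tag{A.5}$$

The next lemma is the van Trees inequality (Gill and Levit, 1995) with weights that depend on the data, in the manner of Bobrovsky, Mayer-Wolf and Zakai (1987).

**Lemma 3.** *Let $P_0,\dots,P_J$ be symmetric matrices that are functions of the data and of the $X_{0i}$, with norms bounded uniformly in $n$ and $a$. For a coordinate $x_{ki}$ of $X_{ki}$, let $\Lambda_j\in\mathbb R^K$ have components*
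$$\Lambda_{jk}=n^{-1/2}\sum_ix_{ki}\{h_j(\xi_{ki})(\hat\Omega\xi_i)_k-h_j'(\xi_{ki})\}.$$
*For $M$ large enough, depending on $a$ and the $h_j$, every estimator satisfies*
$$\sup\mathcal R_M\ge\min K^{-1}\Big\{2\sum_j\tilde c_jE({\rm tr}P_j)-E\Big\|\sum_jP_j\Lambda_j\Big\|^2\Big\}-C/a-o(1).$$
*The minimum is over the $q$ coordinates, and $C$ does not depend on $a$.*

*Proof of Lemma 3.* Put $Z_k=\xi_k/\Sigma_{kk}^{1/2}$. With probability tending to one, (A.5) belongs to the model, with
$$f_k(z_\tau,\cdot)=\varphi(z_\tau)/\Sigma_{kk}^{1/2},\qquad n^{1/2}\varphi(z_\tau)\beta_k(z_\tau)=\sum_j\tilde c_jt_{jk}.$$
Project $n^{1/2}\varphi(z_\tau)\hat\beta_k$ onto a fixed ball containing all values of $\sum_j\tilde c_jt_{jk}$. This makes the error bounded and does not increase it. Let $\Delta\in\mathbb R^K$ collect one coordinate of these errors. For large $M$, $\sup\mathcal R_M$ is at least the average of $K^{-1}E\|\Delta\|^2$ over the coordinates, minus $o(1)$.

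Let $\Lambda_j^*$ be the gradient, in that coordinate of $t_{j1},\dots,t_{jK}$, of the log joint density of $t$ and the data, with $\Sigma$ integrated out. Integration by parts in $t$ gives $E(\Delta^{\rm T}P_j\Lambda_j^*)=\tilde c_jE({\rm tr}P_j)$. Hence
$$E\|\Delta\|^2\ge2\sum_j\tilde c_jE({\rm tr}P_j)-E\Big\|\sum_jP_j\Lambda_j^*\Big\|^2.$$

Given $\Sigma$, the likelihood score is $\sum_i\{v_i(\xi_{ki})(\Sigma^{-1}\xi_i)_k-v_i'(\xi_{ki})\}$, where
$$v_i=\frac{n^{-1/2}x_{ki}h_j}{1+n^{-1/2}\sum_rX_{ki}^{\rm T}t_{rk}h_r'}.$$
The function $v_i-n^{-1/2}x_{ki}h_j$ and its derivative are $O(1/n)$. Its contributions to the score are independent and centred given $\Sigma$, $t$ and the design, so their sum has mean square $O(1/n)$.

Integrating out $\Sigma$ amounts to taking the conditional expectation given $t$, $\xi$ and the design. Adding the score of the prior, we get $E(\Lambda_{jk}^*-\Lambda_{jk})^2\le2\pi^2/a^2+o(1)$. Since $E\Lambda_{jk}^2\le C$, the lemma follows. ∎

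*Proof of Theorem 2.* Take $\bar B=R^{-1}$ and write $\mathcal I_j=\mathcal I_j(R^{-1},R)$. Then $\mathcal J_j=\mathcal I_j$, and $|v_J-V(R,\Gamma)|\le\sum_{j>J}c_j^2/j$, which tends to zero as $J\to\infty$.

Assumption 4 is trivial for $B=R^{-1}$ and $Q=R$. For the weights (5) it follows from Lemma 2 and $E\|S_1-R\|_F^2=O(K^2/n)=o(K)$. Theorem 1 gives the upper bounds.

For the lower bound use Lemma 3 with $\Sigma=R$ and $P_j=c_j\mathcal I_j^{-1}$. If $h_j$ is replaced by $H_j$, then by (A.1) the expression in braces equals $\sum_{j\le J}c_j^2{\rm tr}(\mathcal I_j^{-1})$. This replacement changes $\Lambda_{jk}$ by at most $C(\|h_j-H_j\|_2+\|h_j'-H_j'\|_2)$ in $L^2$. Let $a\to\infty$, then $h_j\to H_j$, then $J\to\infty$. ∎

**Lemma 4.** *Let $R$ be a covariance matrix satisfying (7) and the eigenvalue bounds, and let $K/n\to\gamma$. For every product $P$ of factors $R$, $R^{-1}$ and continuous functions of $S$, there is a constant $c_P$ such that*
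$$\max_{k,l}|P_{kl}-c_PI(k=l)|\to0\quad\text{in probability}.$$
*For a given product, $c_P$ depends only on $\nu$ and $\gamma$, and it is continuous in $\gamma$. If (7) holds only for $k=l$, the conclusion holds for $k=l$.*

*Proof of Lemma 4.* By polynomial approximation we may assume that the factors are $R$, $R^{-1}$ and $S$. The same approximation extends the convergence in (7) to negative powers. Write $S=n^{-1}R^{1/2}G^{\rm T}GR^{1/2}$, where $G$ has independent standard normal entries.

Wick's formula expresses $E(P)$ as a finite sum over pairings. Each term is a power of $R$, multiplied by a factor $K^rn^{-s}$ and by normalized traces of powers of $R$. Here $r\le s$, because for $R=I_K$ all terms are positive and their sum is bounded. Thus $E(P)$ has the stated form, with $c_P$ polynomial in $\gamma$.

The gradient of $P_{kl}$ in $G$ has norm at most $Cn^{-1/2}(1+n^{-1/2}\|G\|)^C$. The Gaussian Poincaré inequality in $L^6$ gives $E|P_{kl}-EP_{kl}|^6=O(n^{-3})$. A union bound over the $K^2$ entries completes the proof. ∎

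From now on let $\Sigma=\mathcal O\mathcal D\mathcal O^{\rm T}$. Here $\mathcal O$ is a uniformly distributed orthogonal matrix, and $\mathcal D$ is diagonal with the $(k-1/2)/K$-quantiles of $\nu$ as entries.

Let $C_2<C_0$ be the upper end of the support of $\nu$. The entry $(\Sigma^j)_{kl}$ is $2C_2^j$-Lipschitz in $\mathcal O$, and its mean is within $C_2^j/K$ of $\nu_jI(k=l)$. By concentration on the rotation group, it deviates from its mean by more than $jC_2^jK^{-1/3}$ with probability at most $2\exp(-j^2K^{1/3}/C)$. These probabilities sum over $j,k,l$ to $o(1)$.

Outside the exceptional events, rescaling $\Sigma$ to unit diagonal changes it by $O(K^{-1/3})$ in norm. Thus, with probability tending to one, both $\Sigma$ and its correlation matrix satisfy (7) and the eigenvalue bounds. Lemma 3 therefore applies, and so does Lemma 4 conditionally on $\Sigma$.

Write $S=n^{-1}\sum_i\xi_i\xi_i^{\rm T}$ and $S_-=S-n^{-1}\xi_1\xi_1^{\rm T}$. For random vectors, $U\simeq U'$ means $E\|U-U'\|^2=o(K)$.

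**Lemma 5.** *(a) There is a linear bijection $p\mapsto p^\sharp$ of the polynomials such that $p(S)\xi_1\simeq p^\sharp(S_-)\xi_1$.*

*(b) For every polynomial $g$,*
$$\limsup_{n\to\infty}K^{-1}E\|\hat\Omega\xi_1-g(S_-)\xi_1\|^2\le\int(g-1/\delta)^2\delta\,dF.$$

*Proof of Lemma 5.* (a) By induction, $S^j\xi_1=S_-^j\xi_1+\sum_{r<j}a_{jr}S_-^r\xi_1$, where the $a_{jr}$ are polynomials in the quadratic forms $n^{-1}\xi_1^{\rm T}S_-^s\xi_1$. These forms converge in probability to $\gamma\int x^s\delta\,dF$ and have bounded moments. Replacing them by their limits defines a triangular map with unit diagonal.

(b) The determinant of $\Sigma$ is not random. Hence $\hat\Omega=-(2/n)\nabla\ell(S)$, where
$$\ell(S)=\log E_{\mathcal O}\exp\{-n\,{\rm tr}(\Sigma^{-1}S)/2\}.$$
The function $\ell$ is convex and invariant under orthogonal conjugation. By invariance, $\hat\Omega$ commutes with every orthogonal matrix that commutes with $S$. So $\hat\Omega=w_n(S)$ for a random function $w_n$ with values in $[C_0^{-1},C_0]$.

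Let $S^\dagger$ be obtained from $S$ by exchanging two eigenvalues. Convexity gives
$${\rm tr}[\{\nabla\ell(S)-\nabla\ell(S^\dagger)\}(S-S^\dagger)]\ge0.$$
Thus $w_n$ can be taken to be nonincreasing.

Let $F_n$ be the spectral distribution of $S$. By Lemma 4,
$$\int x^jw_n\,dF_n=E\{K^{-1}{\rm tr}(\Sigma^{-1}S^j)\mid\xi\}$$
converges in mean to a constant for each $j$. Every subsequence has a further subsequence along which, almost surely, these limits hold, $F_n\to F$, and eventually $\|S\|\le C_1$.

For such an outcome, Helly's theorem provides subsequential limits $w$ of $w_n$. Since $F$ has no atoms on $(0,\infty)$, the moments of $xw(x)\,dF(x)$ are the constants just found. They determine $w$ almost everywhere on $(0,\infty)$ with respect to $F$. Consequently there is one nonrandom bounded function $w$ such that, for each polynomial $p$,
$$K^{-1}E\|\hat\Omega\xi_1-p(S)\xi_1\|^2=E\int x(w_n-p)^2dF_n\to\int x(w-p)^2dF.$$
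The equality uses exchangeability of the individuals.

Put $a_n(g)=K^{-1}E\|\hat\Omega\xi_1-g(S_-)\xi_1\|^2$. The last display and part (a) give $\inf_g\limsup_na_n(g)=0$. On the other hand,
$$E\{\xi_1^{\rm T}\hat\Omega g(S_-)\xi_1\}=E\{\xi_1^{\rm T}\Sigma^{-1}g(S_-)\xi_1\}=E\{{\rm tr}\,g(S_-)\}.$$
Expanding the square and using (8), we find
$$a_n(g)=\big(K^{-1}E\|\hat\Omega\xi_1\|^2-\omega\big)+\int(g-1/\delta)^2\delta\,dF+o(1).$$
The term in parentheses does not depend on $g$, and the integral is nonnegative. The upper limit of that term is therefore at most zero, which proves (b). ∎

*Proof of Theorem 3.*

*Upper bound.* Let $F_L$ and $\delta_L$ correspond to the ratio $\gamma(L+1)/(L-2)$, which is the ratio for $S_1$. By Lemmas 2 and 4 and equicontinuity, $\hat\delta$ converges in probability, uniformly on $[0,C_1]$, to
$$\delta_{L,b}(x)=\frac{\int p_x\delta_L\,dF_L}{\int p_x\,dF_L}.$$
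Let $g$ be the multiple of $1/\delta_{L,b}$ with $\int g\delta_L\,dF_L=1$. The same two lemmas verify Assumption 4 with $\bar B=g(S_1)$.

Put $m_1=\int g\,dF_L$ and $m_2=\int g^2\delta_L\,dF_L$. If a matrix has uniformly small off-diagonal entries, then its entrywise product with a matrix of bounded norm has off-diagonal part $o(K)$ in squared Frobenius norm. So, up to errors $o_p(K)$ in squared Frobenius norm, Lemma 4 gives
$$\mathcal I_0(\bar B,R)=\kappa\bar B+(1-\kappa)m_1I_K,\qquad\mathcal J_0=\kappa\bar BR\bar B+(1-\kappa)m_2I_K,$$
$$\mathcal I_j(\bar B,R)=(j+m_1)I_K,\qquad\mathcal J_j=(j+m_2)I_K\qquad(j\ge1).$$
For $\kappa=0$ these matrices are diagonal, and only the diagonal part of (7) is needed. Hence $E(v_J)$ tends to
$$c_0^2\int\frac{\kappa g^2\delta_L+(1-\kappa)m_2}{\{\kappa g+(1-\kappa)m_1\}^2}dF_L+\sum_{j=1}^Jc_j^2\frac{j+m_2}{(j+m_1)^2}+\sum_{j>J}\frac{c_j^2}{j+1}.$$

As $L\to\infty$, the measures $dF_L$ and $\delta_L\,dF_L$ converge weakly to $dF$ and $\delta\,dF$. Next let $b\to0$. The smoothed function tends to $\delta$ almost everywhere with respect to $F$, by Fatou's theorem for Poisson integrals on $(0,\infty)$ and directly at an atom at zero. Thus $g\to1/\delta$ boundedly and $m_1,m_2\to\omega$. Finally let $J\to\infty$. The limit is $V$, and Theorem 1 gives the upper bound.

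*Lower bound.* Put $\mathsf m_i=E(X_{ki}\mid X_{0i})$, which has covariance matrix $\kappa I_q$. Let $\Pi$ be the projection of $\mathbb R^n$ onto the orthogonal complement of the $q$ columns of $(\mathsf m_1,\dots,\mathsf m_n)^{\rm T}$. Regard $Y$ and $\xi$ as $n\times K$ matrices. For a polynomial $\chi$, apply Lemma 3 with
$$P_0=c_0\chi\{\min(n^{-1}Y^{\rm T}\Pi Y,C_1)\},\qquad P_j=\frac{c_j}{j+\omega}I_K\quad(j\ge1).$$

We first simplify $P_0$. By (A.5), $\Pi(Y-\xi)=n^{-1/2}\Pi G$, where
$$G_{ik}=(X_{ki}-\mathsf m_i)^{\rm T}t_{0k}+\sum_{j\ge1}X_{ki}^{\rm T}t_{jk}h_j(\xi_{ki}).$$
Given $(t,\Sigma)$, the rows of $G$ are independent and have bounded entries. Assumption 5, (7) and $\int h_j\varphi=0$ give $\max_{k\ne l}|E(G_{ik}G_{il}\mid t,\Sigma)|=o_p(1)$. Hence $\|G\|^4\le\|G^{\rm T}G\|_F^2=o_p(n^4)$.

With $S_\perp=n^{-1}\xi^{\rm T}\Pi\xi$, it follows that $\|P_0-c_0\chi(S_\perp)\|=o_p(1)$. All moments of $K^{-1}\|\Lambda_0\|^2$ are bounded, so we may replace $P_0$ by $c_0\chi(S_\perp)$. Given $\Sigma$ and the $X_{0i}$, the matrix $nS_\perp$ is Wishart with at least $n-q$ degrees of freedom, so Lemma 4 applies to $S_\perp$.

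Next take a polynomial $g$, and choose $p$ and $p_1$ with $p^\sharp=g$ and $p_1^\sharp=\chi g$. Put
$$s_i=p(S)\xi_i,\qquad y_i=p_1(S)\xi_i,\qquad h=\sum_{j=1}^J\frac{c_jh_j}{j+\omega},\qquad u_{ki}=h(\xi_{ki})s_{ki}-h'(\xi_{ki}).$$
The vectors $x_i=(x_{ki})_k$ are centred, mutually independent and independent of $\xi$. By Lemma 5, $\sum_jP_j\Lambda_j$ therefore differs from
$$n^{-1/2}\sum_i\{c_0\chi(S_\perp)(x_i\circ s_i)+x_i\circ u_i\}\tag{A.6}$$
by at most $CK\int(g-1/\delta)^2dF+o(K)$ in mean square, where $C$ does not depend on $g$.

Write $x_{ki}=\mu_i+\eta_{ki}$, where $\mu_i$ is the relevant coordinate of $\mathsf m_i$. Given $\xi$ and the $X_{0i}$, the $\eta_{ki}$ are independent and centred. The two resulting parts of (A.6) are thus orthogonal. By Lemma 4, the mean square of the $\eta$-part, divided by $K$, is
$$\frac{1-\kappa}K\,E\Big(c_0^2\|s_1\|^2\int\chi^2dF+2c_0\,s_1^{\rm T}u_1\int\chi\,dF+\|u_1\|^2\Big)+o(1).\tag{A.7}$$

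For the $\mu$-part, which vanishes if $\mu=0$, put $\xi_0=\sum_i\mu_i\xi_i/\|\mu\|$. Given the $X_{0i}$, rotate the individuals so that $\xi_0$ is one of $n$ independent $N(0,\Sigma)$ rows. This leaves $S$ unchanged, and it can be done so that $S_\perp$ omits $\xi_0$ and at most $q-1$ other rows.

Omitting those other rows changes a polynomial of $S-n^{-1}\xi_0\xi_0^{\rm T}$ by a matrix that is independent of $\xi_0$ given $\Sigma$, and whose Frobenius norm has bounded moments. Their effect is therefore negligible. Two applications of Lemma 5(a) give
$$\chi(S_\perp)p(S)\xi_0\simeq(\chi g)(S_\perp)\xi_0\simeq p_1(S)\xi_0.$$
The $\mu$-part is thus equivalent to $n^{-1/2}\sum_i\mu_i(c_0y_i+u_i)$. Its mean square, divided by $K$, is
$$\kappa K^{-1}E\|c_0y_1+u_1\|^2+o(1).\tag{A.8}$$

To evaluate (A.7) and (A.8), replace $s_1$ and $y_1$ by $g(S_-)\xi_1$ and $(\chi g)(S_-)\xi_1$. Given $\Sigma$ and $S_-$, the triple $(\xi_{k1},s_{k1},y_{k1})$ is then Gaussian, and by Lemma 4 its covariance matrix converges uniformly in $k$. Let $n\to\infty$ and then $g\to1/\delta$ in $L^2(F)$. By (8), the limit is a centred Gaussian triple $(Z,s,y)$ with
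$$E(Z^2)=E(Zs)=1,\qquad E(s^2)=\omega,\qquad E(y^2)=\int\chi^2\delta^{-1}dF.$$
For $u=h(Z)s-h'(Z)$, integration by parts and $\int h\varphi=0$ give
$$E(us)=E(uy)=0,\qquad E(u^2)=\|h'\|_2^2+\omega\|h\|_2^2.$$

Letting $a\to\infty$ in Lemma 3 now yields the lower bound
$$c_0^2\int\big[2\chi-\chi^2\{\kappa/\delta+(1-\kappa)\omega\}\big]dF+2\sum_{j=1}^J\frac{\tilde c_jc_j}{j+\omega}-\|h'\|_2^2-\omega\|h\|_2^2.$$
Let $\chi\to\{\kappa/\delta+(1-\kappa)\omega\}^{-1}$ in $L^2(F)$, then $h_j\to H_j$, then $J\to\infty$. The expression tends to $V$. The bound also holds for any larger class. ∎

*Proof of Proposition 1.* (a) Take $\bar B=R^{-1}$. By (A.1), the projection of $O_{jk}$ onto the span of $N_{j1},\dots,N_{jK}$ is $(\mathcal I_j^{-1}N_j)_k$. Hence $(\mathcal I_j^{-1})_{kk}\le1/(j+1)$, with equality only if the projection equals $O_{jk}$.

Choose $k\ne l$ with $(R^{-1})_{kl}\ne0$. For $j\ge2$ the projection contains the monomial $Z_k^jZ_l$, which $O_{jk}$ does not, so the inequality is strict. Since $H_2$ and $H_3$ have no common zero, (3) gives the claim.

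(b) Give each pair of an eigenvalue of $S$ and an eigenvalue of $R$ the mass $K^{-1}$ times the squared inner product of their eigenvectors. By Lemma 4, this measure converges to the law of a pair $(x,t)$ with $x\sim F$, $t\sim\nu$ and $\delta(x)=E(t\mid x)$. Jensen's inequality gives $1\le\omega\le\omega_0=E(1/t)$.

Because ${\rm cov}(x,t)=\nu_2-1>0$, the function $\delta$ is not constant, and so $\omega>1$. If $\omega=\omega_0$, then $t$ is a function of $x$. In that case $R$ can be approximated by polynomials of $S$ in normalized Frobenius norm, so $K^{-1}\|SR-RS\|_F^2\to0$. Wick's formula shows that this limit is $2\gamma(\nu_3-\nu_2^2)>0$, a contradiction.

As in the proof of the upper bound, $\lim V(R,\Gamma)$ is given by (2) with $\delta(x)$ and $\omega$ replaced by $t$ and $\omega_0$. Concavity in $t$ and convexity of the reciprocal give
$$E\frac1{\kappa/t+(1-\kappa)\omega_0}\le E\frac1{\kappa/\delta(x)+(1-\kappa)\omega}\le\kappa+\frac{1-\kappa}\omega\le1.$$
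For the sums over $j\ge1$, both inequalities are strict because $1<\omega<\omega_0$. ∎

*Proof of Corollary 1.* The lower bound is the case $J=0$ of the proof of Theorem 3, with $c_0=\tilde c_0=1$.

For the upper bound, compute (6) from least squares residuals in place of normal scores. Let $\tilde\beta_k$ be the least squares estimator from the pilot block, and put $\tilde U_{ki}=Y_{ki}-X_{ki}^{\rm T}\tilde\beta_k$. Define
$$\hat\beta_k=\tilde\beta_k+(Lm)^{-1}\sum_i\sum_l\{(\Gamma\circ B)^{-1}\}_{kl}X_{li}(B\tilde U_i)_l.$$
Given the other blocks, the term for individual $i$ has mean exactly $\beta_k-\tilde\beta_k$. Steps 3 and 4 of the proof of Theorem 1 apply with $j=0$. They bound the risk by
$$(1+L^{-1})K^{-1}E\,{\rm tr}\{\mathcal I_0(\bar B,R)^{-2}\mathcal J_0\}+o(1),$$
whose limit was found in the proof of Theorem 3. ∎
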